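# The Critical Growth of Dropout Bursts in Model-Based Event-Triggered Control over Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered control without acknowledgements is usually analyzed under a fixed bound on the number of successive dropouts. This paper asks how fast that bound may grow. We consider the linear loop of Garcia and Antsaklis, with a stabilizing gain, a stable model or a zero-order hold, and the threshold $\beta e^{-\alpha t}$. There is no noise, no delay and no cap on the transmission rate. If the delivered packets have indices $i_1<i_2<\cdots$, then worst-case convergence is governed by $\limsup i_{k+1}/i_k$. We show that the critical value $q^*$ of this ratio always exceeds one, so even some delivery patterns of zero density are tolerated. For an unstable scalar plant with an inexact model, $q^*=e^{\alpha h^*}$ for every $\alpha$, where $h^*$ is the maximum allowable update interval of the time-triggered loop. This identity can fail in dimension two, but in every dimension $\alpha^{-1}\ln q^*\to h^*$ as $\alpha\to\infty$.

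## I. Introduction

An event-triggered sensor transmits when an error that it monitors reaches a threshold. On a lossy network without acknowledgement (ACK) messages, this error differs from the error at the controller, and the sensor is not told by how much.

The standard remedy is to assume a Maximum Allowable Number of Successive Dropouts (MANSD), as in [2]. Dolk and Heemels [3] obtained ACK-free designs under this assumption. Other loss models allow unbounded bursts. Reference [4] treats independent drops for scalar discrete-time plants, with acknowledgements. In [5] the long-run fraction of failed exchanges is bounded, and the plant learns of each failure. De Persis and Tesi [6] constrain the duration and frequency of outages in time and adapt the sampling to them.

The closest work is that of Garcia and Antsaklis [1]. They run one copy of a plant model at the sensor and another at the controller, and they trigger on an exponentially decaying threshold. Under a MANSD, they bound the controller error by one threshold-sized term per lost packet and conclude asymptotic stability.

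Their loop has a feature that a constant MANSD hides. A lost packet is worth only $\beta e^{-\alpha t}$, so later bursts should be allowed to be longer. However, bursts are counted in packets, and the number of packets sent depends on the earlier losses. It is therefore natural to ask how fast the MANSD may grow with the packet index. We have not found this question in the literature.

We show that the critical growth is linear when the time-triggered loop has a finite maximum allowable update interval $h^*$. A burst may be as long as a fixed multiple of all earlier traffic, and that multiple is controlled by $h^*$. It is determined exactly for unstable scalar plants, and up to matching exponential order in $\alpha$ in any dimension. The tolerated patterns include some that lose a fraction one of the packets, which neither a MANSD nor a loss-ratio bound below one permits. The trigger of [1] is not modified. The price is that no uniform minimum inter-event time is claimed. Such a time would turn unbounded bursts into unbounded outages.

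Section II formulates the question, and Section III relates the number of events to the state. Section IV contains the main results. Examples, including a planar counterexample to the scalar formula, are in Section V, and Section VI concludes.

## II. Problem Statement

Following [1], consider the plant, the sensor model and the controller model
$$
\dot x=Ax+BKx_c,\qquad \dot x_s=Fx_s,\qquad \dot x_c=Fx_c ,
$$
with states in $\mathbb R^n$ and $x_s(0)=x_c(0)=x(0)$. Throughout, $H=A+BK$ is Hurwitz. The model matrix is either a Hurwitz matrix $F=\hat A+\hat BK$, or $F=0$, which is the zero-order hold (ZOH).

Let $e_s=x_s-x$, $e_c=x_c-x$ and $\theta(t)=\beta e^{-\alpha t}$, where $\alpha,\beta>0$. Starting from $t_0=0$, events occur at
$$
t_{i+1}=\inf\{t>t_i:\ \|e_s(t)\|\ge\theta(t)\},
$$
where the norm is Euclidean. At $t_i$ the sensor sets $x_s=x$ and sends packet $i$. If the packet is delivered, $x_c$ is also set to $x$. Signals are right-continuous, and $N(t)$ is the number of events in $(0,t]$.

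A *delivery pattern* $S$ is an infinite sequence $0=i_0<i_1<\cdots$ of indices of delivered packets. We write
$$
T_k=t_{i_k},\qquad x_k=x(T_k),\qquad h_k=T_{k+1}-T_k,\qquad m_k=i_{k+1}-i_k .
$$
A MANSD of $M-1$ means $m_k\le M$. We replace it by a bound on
$$
q(S)=\limsup_{k\to\infty} i_{k+1}/i_k .
$$
The loop *tolerates* $q\ge1$ if $x(t)\to0$ for every $x(0)$, every $\beta$ and every pattern with $q(S)\le q$. The *critical ratio* $q^*(\alpha)$ is the supremum of the tolerated values.

Between deliveries $x(T_k+\tau)=\Phi(\tau)x_k$, where
$$
\Phi(\tau)=[\,I\ \ 0\,]\,e^{\Gamma\tau}\begin{bmatrix}I\\ I\end{bmatrix},\qquad 
\Gamma=\begin{bmatrix}A&BK\\0&F\end{bmatrix}.
$$
Let $h^*$ be the supremum of those $h$ for which there are $C,\lambda>0$ with
$$
\|\Phi(\tau_m)\cdots\Phi(\tau_1)\|\le Ce^{-\lambda(\tau_1+\cdots+\tau_m)}\quad\text{whenever all }\tau_j\in[0,h].
$$
This is the maximum allowable update interval under aperiodic time-triggered updates [7], [8]. It is positive because $\Phi(\tau)=I+\tau H+O(\tau^2)$.

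Constants $c,C$ may depend on the matrices and on fixed auxiliary lengths, but not on $\alpha$, $\beta$, $x(0)$ or $S$. Constants $C'$ may depend on these as well.

## III. Packet Dropouts Analysis

Define $w=\dot x-Fx$. Between events,
$$
\dot x=Hx+BKe_c,\qquad w=(H-F)x+BKe_c,\qquad \dot e_s=Fe_s-w. \tag{1}
$$
Put $L=\|F\|+\alpha$. Part (a) below is a form of the send-on-delta counting principle [9], and part (b) is the telescoping argument of [1].

**Proposition 1.** *For every pattern, events do not accumulate in finite time. Moreover:*

*(a) If $t$ is an event time or $0$, and $t'\ge t$, then*
$$N(t')-N(t)\le\int_t^{t'}\|w\|/\theta\,dr+L(t'-t).$$

*(b) For all $t'\ge t$,*
$$\|x(t')-e^{F(t'-t)}x(t)\|\le C\theta(t)\big(2+N(t')-N(t)\big).$$

*(c) If there are finitely many events, then $x(t)\to0$.*

*Proof.* Between events, $y=\|e_s\|/\theta$ satisfies $\dot y\le L+\|w\|/\theta$. Each event requires $y$ to rise from $0$ to $1$, which gives (a). Deliveries do not increase $\max(\|x\|,\|x_c\|)$, so $w$ is bounded on bounded time intervals. Hence (a) excludes accumulation.

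Integrating the last equation of (1) across its resets gives
$$
x(t')-e^{F(t'-t)}x(t)=e^{F(t'-t)}e_s(t)-e_s(t')-\sum_{t<t_i\le t'}e^{F(t'-t_i)}e_s(t_i^-).
$$
Since $e^{F\tau}$ is bounded for $\tau\ge0$, (b) follows.

Part (c) is immediate for Hurwitz $F$, because $x_s\to0$ and $e_s\to0$. For $F=0$, let $t_i$ be the last event and $T_k$ the last delivery. Then $x(t)\to x(t_i)$, so $\dot x(t)\to Ax(t_i)+BKx_k=\dot x(t_i)$. This limit must be zero. But $\dot x(t_i)=e^{A(t_i-T_k)}Hx_k$, so $x_k=0$ and $x$ vanishes from $T_k$ on. $\square$

When proving convergence we may thus assume infinitely many events, so that $T_k\to\infty$.

The next result shows that a window with few events forces a small controller error, even *before* the window. Define the seminorm
$$
p(\xi)=\max_{0\le\tau\le1}\|(e^{H\tau}-e^{F\tau})\xi\|.
$$

**Proposition 2.** *Fix $\bar h>0$. Let $t\ge0$ and $0<\eta\le1$. Let $T_k$ be the last delivery in $[0,t+\eta/2]$, and suppose $t-T_k\le\bar h$. Then*
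$$
p(x_k)+\sup_{T_k\le r\le t+\eta}\|e_c(r)\|\le C\eta^{-5n}\,\theta(t)\big(2+N(t+\eta)-N(t)\big).
$$

*Proof.* We use a standard estimate (compare [10]). Let $z$ be an output of a fixed autonomous linear system of order $d$. On an interval of bounded length, $\|z\|$ is at most $C\eta^{-d}$ times its maximum on any subinterval of length $\eta/2$.

To see this, note that each component solves a fixed scalar equation of order $d$. Let $Z$ be the norm of its first $d$ Taylor coefficients at the start of the subinterval. The component is $O(Z)$ on the whole interval. Over a length $\eta'$, its Taylor polynomial reaches $c\eta'^{\,d-1}Z$, while the remainder is $O(\eta'^{\,d}Z)$. Take $\eta'$ to be a small fixed multiple of $\eta$.

Now let $\delta=\theta(t)(2+N(t+\eta)-N(t))$ and $z(r)=x(r)-e^{F(r-t)}x(t)$. By Proposition 1(b), $\|z\|\le C\delta$ on $[t,t+\eta]$. If $T_k<t$, then on $[T_k,t+\eta/2]$ the function $z$ is an output of the system with matrix $\operatorname{diag}(\Gamma,F)$. In all cases, therefore, $\|z\|\le\delta_1:=C\eta^{-3n}\delta$ on $[T_k,t+\eta]$.

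If $T_l$ is the last delivery up to time $r$, then $e_c(r)=e^{F(r-T_l)}z(T_l)-z(r)$. Hence $\|e_c\|\le C\delta_1$ on the same interval.

For $0\le\tau\le\eta/2$, the state $x(T_k+\tau)$ is within $C\delta_1$ of $e^{H\tau}x_k$ by (1). It is also within $C\delta_1$ of $e^{F\tau}x_k$ by the bound on $z$. The standard estimate for $\operatorname{diag}(H,F)$ then gives $p(x_k)\le C\eta^{-2n}\delta_1$. $\square$

## IV. Stability and the Critical Ratio

**Theorem 1.** *For every $h_-\in(0,h^*)$ there is $c>0$ such that*
$$
q^*(\alpha)\ge1+c\,\alpha e^{\alpha h_-}\qquad\text{for all }\alpha>0. \tag{2}
$$
*If $h^*<\infty$, then for every $h_+>h^*$ there is $C$ such that*
$$
q^*(\alpha)\le1+C\alpha e^{\alpha h_+}\qquad\text{for all }\alpha>0. \tag{3}
$$
*In particular, $\alpha^{-1}\ln q^*(\alpha)\to h^*$ as $\alpha\to\infty$.*

*Proof.* The pattern that establishes (3) is constructed in Appendix A. To prove (2), choose $\eta\in(0,1]$ with $\bar h=h_-+\eta<h^*$. Call $[T_k,T_{k+1})$ *long* if $h_k>\bar h$. Let $D(t)=\|e_c(t)\|$ on long intervals and $D(t)=0$ elsewhere.

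On a long interval, apply Proposition 2 at $t=T_k+h_-$. For later times $r$ in that interval, use Proposition 1(b) and
$$
e_c(r)=e^{F(r-t)}e_c(t)-\big(x(r)-e^{F(r-t)}x(t)\big).
$$
Since $m_k\ge1$, we obtain $D\le Ce^{-\alpha h_-}\theta(T_k)m_k$ on $[T_k,T_{k+1})$. Let $q>q(S)$ and $\nu=\theta N$. For large $k$ we have $m_k\le(q-1)N(T_k)$, and so
$$
D(t)\le C(q-1)e^{-\alpha h_-}\nu(T_k),\qquad T_k\le t<T_{k+1}. \tag{4}
$$

Cut each long interval into pieces with lengths in $[\bar h/2,\bar h]$. On a piece starting at $r$,
$$
x(r+\tau)=\Phi(\tau)x(r)+O(D(r)).
$$
On the other intervals, $x(T_k+\tau)=\Phi(\tau)x_k$ exactly and $e_c=O(\|x_k\|)$. All steps now have length at most $\bar h<h^*$, so their products decay at some rate $2\lambda>0$. Perturbations enter only at steps of length at least $\bar h/2$. Summing a geometric series gives
$$
\|x(t)\|+\|w(t)\|\le Ce^{-\lambda t}\|x(0)\|+C\sup_{r\le t}e^{-\lambda(t-r)}D(r). \tag{5}
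$$
Finally, Proposition 1(a) gives
$$
\nu(t)\le\int_0^te^{-\alpha(t-r)}\|w(r)\|\,dr+Lt\,\theta(t). \tag{6}
$$

The loop gain of (4)–(6) is $\gamma=C(q-1)e^{-\alpha h_-}/\alpha$. Suppose $\gamma<1$. First, $\sup_{[0,t]}\nu\le C'+\gamma\sup_{[0,t]}\nu$, so $\nu$ is bounded. Next, $\limsup\nu\le\gamma\limsup\nu$, so $\nu\to0$. Then $x\to0$ by (4) and (5), which proves (2). $\square$

Theorem 1 identifies the critical order of growth. Suppose the only restriction on the losses is $m_k\le M(i_k)$ for all large $k$.

- If $M(i)=o(i)$, every loop converges for every $\alpha$.
- If $h^*<\infty$ and $\liminf M(i)/i>0$, convergence can fail for all small $\alpha$.
- If $h^*<\infty$ and $M(i)/i\to\infty$, it can fail for every $\alpha$.

For scalar plants the constant can be found exactly. The result holds for all $\alpha$, including the design range $\alpha<|H|$ of [1].

**Theorem 2.** *Let $n=1$, $A=a>0$, $F=f\le0$, $H<0$ and $H\ne f$. Then*
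$$
\Phi(\tau)=(1-\kappa)e^{f\tau}+\kappa e^{a\tau},\qquad \kappa=\frac{H-f}{a-f},
$$
*and $h^*$ is the unique positive solution of $|\Phi(h)|=1$. For every $\alpha>0$, the loop tolerates $q$ if and only if*
$$
q<e^{\alpha h^*}.
$$
*Moreover, for every $\beta$ and every $x(0)\neq0$, some pattern has $i_{k+1}/i_k\to e^{\alpha h^*}$ and $|x_k|\ge|x(0)|$ for all $k$.*

*Proof.* Direct integration gives $\Phi$ and
$$
w(T_k+\tau)=(H-f)e^{a\tau}x_k .
$$
We have $\Phi(0)=1$ and $\Phi'(0)=H<0$. If $H>f$, then $0<\kappa<1$, and $\Phi$ is positive, convex and unbounded. If $H<f$, then $\Phi$ decreases strictly to $-\infty$. In both cases $|\Phi|$ first decreases and then increases, which identifies $h^*$.

The sign of $w$ is constant between deliveries. Hence $y=|e_s|/\theta$ satisfies $\dot y=(f+\alpha)y+|w|/\theta$ between events, and
$$
\Big|N(t')-N(t)-\int_t^{t'}|w|/\theta\,dr\Big|\le L(t'-t)+1. \tag{7}
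$$
The final $1$ can be omitted if $t$ and $t'$ are event times. Put $Q=e^{\alpha h^*}$.

*Necessity.* After $T_k$, deliver the first packet sent later than $T_k+h^*$. Then $|x_k|$ is nondecreasing, so $|w|/\theta\ge|H-f|\,|x(0)|\,e^{\alpha t}/\beta$. By (7), the required packet exists and $h_k\to h^*$. Also by (7), $m_k$ is asymptotic to a positive constant times $|x_k|/\theta(T_k)$. Since $|x_{k+1}/x_k|\to1$, we get $m_{k+1}/m_k\to Q$. The Stolz–Cesàro theorem gives $i_{k+1}/i_k\to Q$.

*Sufficiency.* Let $q(S)<q<Q$, and define
$$
G(h)=\frac{e^{(a+\alpha)h}-1}{e^{(a+\alpha)h^*}-1},\qquad u_k=|x_k|,\qquad v_k=b\,\theta(T_k)\int_0^{T_k}|w|/\theta\,dr .
$$
Choose the constant $b>0$ so that $(u_k,v_k)$ evolves, with $h=h_k$, by
$$
u^+=|\Phi(h)|u,\qquad v^+=e^{-\alpha h}\big(v+(Q-1)G(h)u\big). \tag{8}
$$
By (7), $|v_k-b\,\theta(T_k)i_k|\le bLT_k\theta(T_k)$. For large $k$, the inequality $i_{k+1}\le q\,i_k$ therefore gives
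$$
(Q-1)G(h_k)u_k\le(q-1)v_k+C'\theta(T_k)T_{k+1}. \tag{9}
$$

**Proposition 3.** *There are $h_0\in(0,h^*)$ and a continuous, positive definite function $V(u,v)$ on $[0,\infty)^2$, homogeneous of degree one, such that under (8):*

*(i) $V^+\le V$ if $0<h\le h_0$;*

*(ii) $V^+<V$ if $h\ge h_0$ and $G(h)u<v$.*

The proof is in Appendix B.

Fix $\sigma$ with $(q-1)/(Q-1)<\sigma<1$. For $h\ge h_0$ we have $|\Phi(h)|\le C'e^{-\alpha h}G(h)$, and hence
$$
V^+\le C'e^{-\alpha h}\big(v+G(h)u\big). \tag{10}
$$
Consider a step with $h_k\ge h_0$ and $k$ large.

- Suppose $G(h_k)u_k\le\sigma v_k$. Then $V_{k+1}\le\rho V_k$ for a fixed $\rho<1$. This follows from (10) for large $h_k$, and from (ii) and compactness for bounded $h_k$.
- Otherwise, (9) gives $v_k+G(h_k)u_k\le C'\theta(T_k)T_{k+1}$. Then $V_{k+1}\le C'T_{k+1}\theta(T_{k+1})$ by (10), and this bound tends to zero.

If there are infinitely many such steps, these bounds and (i) give $V_k\to0$. If there are finitely many, then $u_k\to0$, because $|\Phi(h)|\le e^{-ch}$ on $[0,h_0]$. Finally, $|x(t)|\le\max(u_k,u_{k+1})$ on $[T_k,T_{k+1}]$. $\square$

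The two theorems also give convergence rates.

**Corollary 1.** *(a) In any dimension, suppose $H+\mu I$ and $F+\mu I$ are Hurwitz and $\mu<\alpha$. Then $e^{\mu t}x(t)\to0$ for every pattern with $q(S)=1$.*

*(b) In the setting of Theorem 2, let $-a<\mu<\min(\alpha,-H,-f)$, and let $h_\mu>0$ solve $|\Phi(h_\mu)|=e^{-\mu h_\mu}$. Then $e^{\mu t}x(t)\to0$ for all initial states and all patterns with $q(S)\le q$ if and only if $q<e^{(\alpha-\mu)h_\mu}$.*

*Proof.* Multiplying $x$, $x_s$ and $x_c$ by $e^{\mu t}$ preserves the events. It replaces $(A,F,\alpha)$ by $(A+\mu I,F+\mu I,\alpha-\mu)$. Apply Theorems 1 and 2 to the new loop. $\square$

## V. Examples

Take $a=1$, a model with $f=-1$, and a true closed-loop pole $H=-1+\varepsilon$, where $0<\varepsilon<1$. Theorem 2, applied to this model and to the ZOH, gives
$$
q^*_{\rm model}=\Big(\frac2\varepsilon-1\Big)^{\alpha},\qquad 
q^*_{\rm ZOH}=\Big(\frac{3-\varepsilon}{1-\varepsilon}\Big)^{\alpha}.
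$$
For $\varepsilon=0.02$ and $\alpha=1/2$, these are about $9.95$ and $1.74$. The model-based loop thus converges even if only packets $9,81,729,\dots$ arrive. The ZOH loop can be defeated by a pattern with ratio below $1.75$. Model accuracy increases the tolerance without bound.

One might expect $q^*=e^{\alpha h^*}$ in every dimension. This is false.

**Theorem 3.** *For every $\alpha>0$ there is a loop with $n=2$, unstable $A$, Hurwitz $F$ and $H+\alpha I$ Hurwitz, for which $h^*<\infty$ and $q^*(\alpha)<e^{\alpha h^*}$.*

The proof is in Appendix C. It uses a rotating state to give a short and a long delivery interval the same index ratio.

## VI. Conclusions

The constant MANSD in the ACK-free loop of [1] can be replaced by a bound that grows linearly with the packet index. When $h^*$ is finite, superlinear growth is not tolerated. For unstable scalar plants with an inexact model, the critical ratio is exactly $e^{\alpha h^*}$. In higher dimension this expression gives the correct exponent as $\alpha\to\infty$, but not always the exact value, which remains open.

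## Appendix A

*Proof of (3).* Call $P=\Phi(\tau_m)\cdots\Phi(\tau_1)$ *admissible* if all $\tau_j\in[0,h^*]$. Its duration is $|P|=\sum\tau_j$.

We use three facts about a bounded set of real matrices with joint spectral radius $\hat\rho$.

- If every product has spectral radius at most $1$, then $\hat\rho\le1$ [11].
- If the set is irreducible and $\hat\rho=1$, its products are uniformly bounded [12], [13].
- For a block-triangular set, $\hat\rho$ is the maximum of its values on the diagonal blocks [13].

*Step 1: a critical subspace.* Let $\mathcal M$ be the set of admissible products with duration in $[h^*/2,3h^*/2]$. It is bounded, since $\|\Phi(\tau)\|\le1+C\tau$. Every admissible product splits into members of $\mathcal M$ and one factor of duration less than $h^*/2$.

Each product of members of $\mathcal M$ is a limit of products with all $\tau_j<h^*$, and those have spectral radius below $1$. Hence $\hat\rho(\mathcal M)\le1$.

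Suppose $\hat\rho(\mathcal M)<1$. For some $\lambda>0$, the formula $\sup_Pe^{\lambda|P|}\|P\xi\|$ then defines a norm in which $\Phi(\tau)$ contracts by $e^{-\lambda\tau}$ for $\tau\le h^*$. By continuity, it contracts by $e^{-\lambda\tau/2}$ on a larger interval. This contradicts the definition of $h^*$, so $\hat\rho(\mathcal M)=1$.

In a maximal flag of $\mathcal M$-invariant subspaces, let $\mathcal V$ be the first on which $\hat\rho=1$. Products decay exponentially on the preceding subspace and are bounded on the irreducible quotient. They are therefore bounded on $\mathcal V$. Since $\Phi(\tau)\in\mathcal M$ for $\tau\in[h^*/2,h^*]$, analyticity makes $\mathcal V$ invariant under every $\Phi(\tau)$.

On $\mathcal V$ define, with suprema over admissible products,
$$
\|\xi\|_*=\sup_P\|P\xi\|,\qquad \psi(\xi)=\lim_{T\to\infty}\ \sup_{|P|\ge T}\|P\xi\| .
$$
These are the usual extremal constructions [12]. The norm $\|\cdot\|_*$ does not increase under admissible products. The seminorm $\psi\le\|\cdot\|_*$ is not identically zero, since $\hat\rho=1$ on $\mathcal V$.

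If $p(\xi)=0$, then $x=x_c=e^{Ht}\xi$ solves the loop for any update times, so $\psi(\xi)=0$. By finite dimensionality,
$$
\psi\le Cp\quad\text{on }\mathcal V. \tag{11}
$$

*Step 2: one nearly lossless interval.* We claim that for $\xi\in\mathcal V$ and $0<\epsilon\le1$ there is $\tau\in[\epsilon,h^*+\epsilon]$ with
$$
\psi(\Phi(\tau)\xi)\ge\psi(\xi)-C\epsilon\tau\|\xi\|_* . \tag{12}
$$
Take $P_j$ with $|P_j|\to\infty$ and $\|P_j\xi\|\to\psi(\xi)$. Write $P_j=P_j'R_j$, where $R_j$ is the shortest initial part with duration $s_j\ge\epsilon$.

The smooth function $\Phi(s)\Phi(s')-\Phi(s+s')$ vanishes on both axes, so it is $O(ss')$ on bounded sets. All factors of $R_j$ except the last have total duration below $\epsilon$. Merging them one at a time into the last gives $\|R_j-\Phi(s_j)\|\le C\epsilon s_j$. Pass to a subsequence with $s_j\to\tau$. Since the $P_j'$ are bounded on $\mathcal V$ and $|P_j'|\to\infty$, (12) follows.

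*Step 3: the pattern.* Choose $x(0)\in\mathcal V$ with $\|x(0)\|_*=1$ and $\psi_0=\psi(x(0))>0$, independently of $\alpha$. Let $\epsilon_k=\epsilon_0e^{-\alpha T_k/(10n)}$ with $\epsilon_0\le1$. Take $\tau_k$ from (12) for $x_k$ and $\epsilon_k$, and deliver the first packet sent after $T_k+\tau_k$.

We show by induction that, for small $\epsilon_0$ and then small $\beta$,
$$
\|x_k\|_*\le2,\qquad \psi(x_k)\ge\psi_0/2. \tag{13}
$$
Suppose no packet is sent during the time $\eta=\epsilon_k^2$ following $T_k+\tau_k$. Proposition 2 with $\bar h=h^*+2$, together with (11), gives $\psi_0/2\le C\beta\epsilon_0^{-10n}$. This is false for small $\beta$. Hence
$$
0<h_k-\tau_k\le\epsilon_k^2\le\epsilon_kh_k,\qquad h_k\le h^*+2\epsilon_k .
$$
It follows that
$$
\|x_{k+1}\|_*\le(1+C\epsilon_kh_k)\|x_k\|_*,\qquad 
\psi(x_{k+1})\ge\psi(x_k)-C\epsilon_kh_k\|x_k\|_* .
$$
Since $h_k\le h^*+2$, comparison with an integral bounds $\sum\epsilon_kh_k$ by $\epsilon_0$ times a constant depending only on $\alpha$, $n$ and $h^*$. For small $\epsilon_0$ this closes the induction. In particular, $x(t)\not\to0$.

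*Step 4: its ratio.* By (13), $\|w\|\le C$. Proposition 1(a) then gives
$$
\limsup\theta(T_k)m_k\le Ce^{\alpha h^*}.
$$
Now fix $\eta=\min(1,h_+-h^*)$. Proposition 2, (11) and (13) give $N(t+\eta)-N(t)\ge c/\theta(t)-2$ for all $t\ge0$. Summing over consecutive windows that end at $T_k$, we obtain
$$
\liminf\theta(T_k)\,i_k\ge c\sum_{j\ge1}e^{-\alpha j\eta}\ge \frac{c\,e^{-\alpha\eta}}{\alpha\eta}.
$$
Thus $q(S)-1=\limsup m_k/i_k\le C\alpha e^{\alpha h_+}$. $\square$

## Appendix B

*Proof of Proposition 3.* Put $s=h-h^*$, $\omega=1-e^{-\alpha h}$ and $g(h)=(Q-1)G(h)/(e^{\alpha h}-1)$. Then $g(h^*)=1$ and
$$
v^+=(1-\omega)v+\omega g(h)u .
$$
The function $hg(h)/(e^{ah}-1)$ is a positive multiple of $h\coth(ah/2)+h\coth(\alpha h/2)$, which is increasing. Hence $g$ is strictly increasing, and
$$
hg(h)\le h^*\,\frac{e^{ah}-1}{e^{ah^*}-1}\qquad(h\le h^*). \tag{14}
$$
Also, $G(h)-e^{(a+\alpha)s}$ has the sign of $s$.

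*Case $H>f$.* Take $V=\max(u,v)$ and $h_0=h^*/2$. For $0<h<h^*$ we have $\Phi(h)<1$ and $g(h)<1$, so $u^+\le V$ and $v^+\le V$, strictly if $V>0$ and $v>0$, except possibly when $u=0$, where $u^+=0$ and $v^+<v$. This proves (i), and (ii) for $h<h^*$.

For $h\ge h^*$, the function $e^{-ah}\Phi(h)$ is decreasing, so $\Phi(h)\le e^{as}\le G(h)$. If $Gu<v$, then $u^+<v$ and $v^+<e^{-\alpha h}Qv\le v$.

*Case $H<f$.* Let $h_0$ be the zero of $\Phi$, let $\ell=-\Phi'(h^*)$, and take
$$
V=\max\{\alpha u+\ell v,\ (a+\alpha)u\}.
$$
The formula for $\Phi$ shows that $-e^{-a\tau}\Phi'(\tau)$ is nonincreasing and that $-\Phi'\ge-a\Phi$. Thus $\ell\ge a$. With $E=(e^{as}-1)/a$, integration from $h^*$ gives
$$
-\Phi(h)\le1+\ell E\qquad(h\ge0). \tag{15}
$$

To prove (ii), let $h\ge h_0$ and $Gu<v$. By (8) and (15),
$$
\alpha u^++\ell v^+-(\alpha u+\ell v)<\ell u\big[\alpha E-(1-e^{-\alpha s})G\big].
$$
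The bracket is nonpositive, because for either sign of $s$,
$$
(1-e^{-\alpha s})G\ge(e^{\alpha s}-1)e^{as}\ge\alpha se^{as}\ge\alpha E .
$$
It remains to check the second entry of $V$. If $s<0$, then $(a+\alpha)u^+\le|\Phi(h)|V<V$. If $s\ge0$, Bernoulli's inequality gives $G\ge e^{(a+\alpha)s}\ge1+(a+\alpha)E$. Using $\ell\ge a$,
$$
(a+\alpha)u^+\le(a+\alpha)(1+\ell E)u\le\alpha u+\ell Gu<V .
$$

To prove (i), let $h\le h_0$. Then $u^+\le u$, which handles the second entry. If $\ell v<au$, raising $v$ to $au/\ell$ leaves $V$ unchanged and increases $v^+$. So assume $\ell v\ge au$. Then
$$
\alpha u^++\ell v^+-V\le u\big[\omega(\ell g(h)-a)-\alpha(1-\Phi(h))\big].
$$
Since $0<\omega\le\alpha h$ and $\Phi(h)\le1$, it suffices to show that
$$
\ell hg(h)\le ah+1-\Phi(h). \tag{16}
$$
Set
$$
Y=ah^*,\qquad \phi(h)=\ell e^{-Y}\frac{e^{ah}-1}{a},\qquad \chi=\frac{Ye^Y}{e^Y-1}-1 .
$$
Monotonicity of $-e^{-a\tau}\Phi'(\tau)$ gives $\phi\le1-\Phi$ on $[0,h^*]$, and (14) gives $\ell hg(h)\le(1+\chi)\phi(h)$. So (16) follows once $\chi\phi(h)\le ah$.

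Define $h_1$ by $e^{ah_1}=(1+e^Y)/2$. We make three observations.

- As a function of $e^{a\tau}$, $-\Phi$ is concave, with values $-1$ at $1$ and $1$ at $e^Y$. Hence $h_0\le h_1$.
- We have $\phi(h_1)=\phi(h^*)/2\le(1-\Phi(h^*))/2=1$.
- The number $\chi$ is the mean of $\ln z$ over $z\in[1,e^Y]$. By Jensen's inequality, $0\le\chi\le ah_1$.

Thus $\chi\phi(h)\le ah$ holds at $h=h_1$. It also holds at $h=0$, and $\phi$ is convex, so it holds on $[0,h_0]$. $\square$

## Appendix C

*Proof of Theorem 3.* Take scalars $f<H_0<-\alpha$ and $a>0$. Let $\Phi_0$ and $h^*$ belong to the corresponding scalar loop. Define
$$
J=\begin{bmatrix}0&-2\\ 1/2&0\end{bmatrix},\qquad A=aI+\Omega J,\qquad F=fI+\Omega J,\qquad BK=(H_0-a)I .
$$
Since $J^2=-I$, the group $e^{tJ}$ is bounded. We have
$$
\Phi(\tau)=\Phi_0(\tau)e^{\Omega\tau J},\qquad w(T_k+\tau)=(H_0-f)e^{A\tau}x_k .
$$
Hence the planar loop has the same $h^*$.

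Choose $h'<h^*<h''$ close to $h^*$ with $\Phi_0(h')\Phi_0(h'')=1$. Since $\ln\Phi_0$ is strictly convex, $\bar h=(h'+h'')/2$ is less than $h^*$. Set $\Omega=\pi/(2\bar h)$. Updating after $h'$ and then after $h''$ maps each $\xi$ to $-\xi$. Along this orbit define, for $\xi\neq0$,
$$
g_1(\xi)=\int_0^{h'}e^{\alpha t}\|w\|\,dt,\qquad 
g_2(\xi)=\int_{h'}^{2\bar h}e^{\alpha t}\|w\|\,dt,\qquad 
R(\xi)=e^{-\alpha\bar h}\,\frac{g_2(\xi)}{g_1(\xi)} .
$$

In the limit $h'=h''=h^*$, we have $R(\xi)=g_1(J\xi)/g_1(\xi)$, so $R(J\xi)=1/R(\xi)$. With $e_1=(1,0)^\top$, one has $\|e^{\varphi J}e_1\|>\|Je^{\varphi J}e_1\|$ for $|\varphi|<\pi/4$. Hence $R<1$ at $\xi=e^{-\pi J/4}e_1$, and $R>1$ at $J\xi$. Both inequalities persist for $h',h''$ near $h^*$. By continuity there is $\xi\ne0$ with $R(\xi)=1$.

Start from this $\xi$. Deliver the first packet sent after $T_k+h'$ for even $k$, and after $T_k+h''$ for odd $k$. In the following estimates, implied constants may depend on $\alpha$ but not on $\beta$.

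While $x_k$ stays in a fixed compact set not containing $0$, the signal $w$ is Lipschitz and bounded away from zero between deliveries. Since $e_s(t_i+\tau)=-\tau w(t_i)+O(\tau^2)$, for small $\beta$ we have
$$
t_{i+1}-t_i=\theta(t_i)/\|w(t_i)\|+O(\theta(t_i)^2). \tag{17}
$$
Each delivery interval thus exceeds its target by $O(\theta(T_k))$, and these excesses sum to $O(\beta)$. By induction the states do stay in such a compact set, and $(-1)^jx_{2j}\to\xi'=\xi+O(\beta)$. In particular, $x\not\to0$.

By (17), $m_k\sim\int_{T_k}^{T_{k+1}}\|w\|/\theta\,dt$. Therefore
$$
\frac{m_{2j+1}}{m_{2j}}\to e^{\alpha\bar h}R(\xi'),\qquad 
\frac{m_{2j+2}}{m_{2j+1}}\to\frac{e^{\alpha\bar h}}{R(\xi')} .
$$
The Stolz–Cesàro inequality gives $q(S)\le\limsup m_{k+1}/m_k$. Letting $\beta\to0$ yields $q^*\le e^{\alpha\bar h}<e^{\alpha h^*}$. $\square$
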